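# How Many Known Restrictions Can an Estimated System of Linear Inequalities Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goff and Mbakop test the solvability of a linear system with boundedly many estimated entries and any number $q$ of known restrictions. When coefficients are estimated, their guarantee excludes ill-conditioned matrices. We determine what fraction of matrices must be excluded, for bounded systems with estimated intercepts and nonsingular error covariance. We use two criteria for calling a matrix exceptional: at some intercept their test over-rejects, or at some intercept every valid test in the Gaussian model loses power relative to the case of known coefficients. With $d\ge7$ unknowns and $N$ observations, the worst-case exceptional fraction has exact order $\min\{1,q^{\lfloor (d-1)/2\rfloor}\epsilon_N\}$. Here $\epsilon_N$ is the test's tolerance under the first criterion and $N^{-1/2}$ under the second. If $d$ may grow, $2\log_2N+O(1)$ known restrictions can make every value of a single estimated coefficient in a unit interval exceptional, and order $\log(1/\epsilon_N)$ restrictions are necessary. With more, but boundedly many, estimated entries, both failures can be made nearly total.

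## 1 Introduction

Inference in partially identified models often reduces to testing
$$H_0:\ \text{there is }\eta\in\mathbb R^d\text{ with }A\eta\ge b\text{ and }G\eta\ge g. \tag{1.1}$$
The $p$ rows of $(A,b)$ contain quantities estimated from $N$ observations. The $q$ rows of $(G,g)$ are known, and typically express support or shape restrictions.

Goff and Mbakop (2025), henceforth GM, introduced a semi-high-dimensional regime in which the number of estimated entries is bounded and $q$ is unrestricted. For known $A$, the uniform validity of their bootstrap test does not depend on $q$. For estimated $A$, their Theorem 4.19 also requires a bound on a condition number $\Lambda$ of the stacked coefficient matrix. In a fixed system this requirement removes only a neighborhood of a null set of matrices. One might therefore hope that some condition satisfied by most matrices gives validity whatever the value of $q$.

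We show that no such condition exists, and we find how large $q$ can be. We consider systems with bounded coefficients and unknowns, in which all of $b$ is estimated and the errors have nonsingular covariance. A matrix is exceptional for size if, at some $b$, the GM test over-rejects by a fixed amount. It is exceptional for power if, at some $b$, every valid test in the Gaussian model falls short of a one-sided normal test by a fixed amount. No such shortfall occurs when $A$ is known. Write $\epsilon_N$ for the tolerance of the GM test in the first case and for $N^{-1/2}$ in the second.

For fixed $d\ge7$, the worst-case fraction of exceptional matrices has order
$$\min\{1,\ q^{\lfloor (d-1)/2\rfloor}\epsilon_N\}.$$
The upper bound needs no rank or conditioning assumption. The lower bound uses one estimated coefficient and $\lfloor(d+1)/2\rfloor$ estimated intercepts. Once $q$ passes a constant multiple of the critical value, every value of that coefficient in $[-1/2,1/2]$ is exceptional. If $d$ may grow, the critical number of known restrictions falls to order $\log(1/\epsilon_N)$.

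With a larger fixed number of estimated entries, the GM test can have size near one at every matrix in a unit cube. In the same system, each of these matrices admits an alternative, any prescribed number of standard errors from the null, against which every valid test is nearly powerless. The examples need columns that mix known and estimated entries: if the rows of $A$ are fully estimated, the exceptional fraction is $O(\epsilon_N)$ for every $q$.

Earlier negative results concern particular matrices. GM's Proposition A.1 and Bai et al. (2026) identify infeasible systems in the closure of the null, which exist only when the unknowns are unbounded. Cox et al. (2025) avoid ill-behaved matrices through a rank condition, and Cho and Russell (2024) use perturbations to reach generic ones. For bounded unknowns, Bai et al. (2026) and Budanova and Mbakop (2026) give uniformly valid tests without a condition number. The latter ask for tractable and less conservative procedures, and our power bounds limit what any such procedure can achieve. We know of no earlier result that quantifies the exceptional matrices as $q$ grows.

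Several of our tools are classical. Exceptional matrices correspond to directions of segments near the boundary of a convex body. Directions of boundary segments were studied by Ewald et al. (1970), Larman and Rogers (1971), and Pavlica and Zajíček (2007), who relate them to differences of convex functions. Our examples adapt the Cantor-set idea behind Whitney's (1935) function with an interval of critical values. The logarithmic version uses repeated folding, as in Ben-Tal and Nemirovski (2001). The contribution here is the statistical lower and upper bounds and their sharp dependence on $q$.

Section 2 explains the mechanism. Section 3 defines the test and the two criteria, and Section 4 states the results. Proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $(t)_+=\max\{t,0\}$, and $\operatorname{vol}$ for outer Lebesgue measure. The level $\alpha\in(0,1/2)$ is fixed, $\Phi$ is the standard normal distribution function, and $c_\alpha=\Phi^{-1}(1-\alpha)$. The golden ratio is $\varphi=(1+\sqrt5)/2$.

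## 2 Motivating examples

This section is informal.

**Example 2.1.** Take one estimated row $ax\ge b$ and the known restriction $|x|\le X$, so that the null is $b\le X|a|$. Suppose $b=Xa$, with $a$ much larger than $N^{-1/2}$ and much smaller than the test's tolerance. The only solution is $x=X$. However, $x=0$ solves the system within the tolerance, and the GM bootstrap selects it. The bootstrap then uses variance $1$ where $1+X^2$ is needed. Near $a=0$ the alternative is also a thin wedge with the null on both sides, which costs every test power. GM's union-bound example has a similar geometry. Both problems are confined to a shrinking interval of values of $a$.

**Example 2.2.** Replace the row by $ax-Xy\ge b_0$. The known restriction $y\ge\tau x/X$ moves the troublesome point to $a=\tau$. To create many such points at once, add an estimated row $Xz\ge b_1$ and impose
$$y\ge \tau x/X+z_\tau z-z_\tau^2/2$$
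for many $\tau$. If $(z_\tau-z_{\tau'})^2\ge2|\tau-\tau'|$, then at $z=z_\tau$ restriction $\tau$ is the tightest one for all $|x|\le X$. The intercept $b_1$ thus selects which copy of Example 2.1 is in force. The separation requirement prevents one bounded selector from covering an interval of values of $\tau$. Three selectors suffice, each handling a third of the binary digits of $\tau$.

## 3 Testing procedures

### 3.1 Systems and sampling

A *system* specifies $(G,g)$, a set $\mathcal E$ of $m\ge1$ positions of $A$ that are estimated, and the remaining entries of $A$. Let $a\in\mathbb R^m$ collect the estimated entries, and write $A=A(a)$ and $\mu=(a,b)$. Put $K=\{\eta:G\eta\ge g\}$, and let $\Theta_0\subset\mathbb R^{m+p}$ be the set of $\mu$ satisfying (1.1).

For $R\ge1$, the system is *$R$-bounded* if the known entries of $A$ lie in $[-R,R]$ and $\emptyset\ne K\subset\{\|\eta\|_1\le R\}$. In that case $\Theta_0$ is closed. Fractions of matrices are measured in $\mathcal A=[-1/2,1/2]^m$.

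Let $\Omega$ be the diagonal matrix whose $i$th entry is the largest asymptotic standard deviation in row $i$ of $(A,b)$.

**Assumption 3.1.** The class $\mathcal Q$ of data-generating processes satisfies the following, with convergence uniform over $\mathcal Q$ and laws compared in Prohorov distance.

1. The law of $\sqrt N(\hat\mu-\mu(Q))$ approaches $\mathcal N(0,\Sigma(Q))$, and the eigenvalues of $\Sigma(Q)$ lie in a fixed compact subset of $(0,\infty)$.
2. The conditional law of a bootstrap draw $\zeta^*$ approaches the same normal law in probability, and $\hat\Omega-\Omega\to0$ in probability.
3. For each $\mu$, $\mathcal Q$ contains i.i.d. sampling from $Q_\mu=\mathcal N(\mu,I)$, under which $\hat\mu$ is the sample mean.

### 3.2 The bootstrap test

Let $\psi(\lambda)=\min_{\eta\in K}\lambda^\top(b-A\eta)$, and let $\hat\psi$ be its sample analogue. By duality,
$$\hat\psi(\lambda)=\max\{\hat b^\top\lambda+g^\top\pi:\ \pi\ge0,\ \hat A^\top\lambda+G^\top\pi=0\}. \tag{3.1}$$
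The GM statistic is therefore
$$\hat T=\max\{\hat\psi(\lambda):\lambda\ge0,\ \mathbf 1^\top\hat\Omega\lambda\le1\}.$$

Fix tuning sequences $\kappa_{1N},\kappa_{2N},\kappa_{3N}$ that diverge and are $o(\sqrt N)$. Let $\hat\Delta$ consist of the $\lambda\ge0$ with $\mathbf 1^\top\hat\Omega\lambda\le1$ for which some $\pi\ge0$ satisfies
$$\|\hat A^\top\lambda+G^\top\pi\|_\infty\le\kappa_{1N}/\sqrt N,\qquad \hat b^\top\lambda+g^\top\pi\ge\hat T-\kappa_{2N}/\sqrt N .$$
Let
$$\hat\eta=\arg\min\{\|\eta\|:\ \eta\in K,\ \hat b-\hat A\eta\le(\hat T+\kappa_{3N}/\sqrt N)\hat\Omega\mathbf 1\}. \tag{3.2}$$
The test rejects when $\sqrt N\hat T>\hat c$, where $\hat c$ is the conditional $(1-\alpha)$-quantile of
$$v^*=\max_{\lambda\in\hat\Delta}\lambda^\top(\zeta_b^*-\zeta_A^*\hat\eta).$$
Here $\zeta_A^*$ is zero at the known positions. The size distortion at the matrix $A(a)$ is
$$\mathrm{Siz}_N(a)=\sup\{Q(\sqrt N\hat T>\hat c):\ Q\in\mathcal Q,\ a(Q)=a,\ \mu(Q)\in\Theta_0\}-\alpha .$$

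### 3.3 Arbitrary tests

In the Gaussian model $\{Q_\mu\}$, let $\beta_N(\mu)$ be the largest power at $\mu$ of a test with level $\alpha$ on $\Theta_0$. Let $\rho_N(\mu)=\sqrt N\operatorname{dist}(\mu,\Theta_0)$ be the distance to the null in standard errors.

The Neyman–Pearson lemma gives $\beta_N\le\Phi(\rho_N-c_\alpha)$. When the null is convex, a separating hyperplane gives equality. In particular, equality holds for known $A$, whatever the known restrictions. The power shortfall at $A(a)$ is
$$\mathrm{Pow}_N(a)=\sup_b\big[\Phi(\rho_N(a,b)-c_\alpha)-\beta_N(a,b)\big].$$

## 4 Uniform validity and its limits

Assumption 3.1 is maintained throughout. Every statement about $(L_N,\epsilon_N,\gamma_0)$ holds for both rows of this table.

| $L_N$ | $\epsilon_N$ | $\gamma_0$ |
|---|---|---|
| $\mathrm{Siz}_N$ | $\kappa_{3N}/\sqrt N$ | $1/2-\alpha$ |
| $\mathrm{Pow}_N$ | $1/\sqrt N$ | $\sup_{\omega>0}[\Phi(\omega-c_\alpha)-\alpha e^{\omega^2/2}]$ |

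Both values of $\gamma_0$ are positive. At $\alpha=0.05$ the second exceeds $0.3$, as $\omega=c_\alpha$ shows. The exceptional fraction of a system is
$$V_N(\gamma)=\operatorname{vol}\{a\in\mathcal A:L_N(a)>\gamma\}.$$
Constants may depend on $\alpha$, $\mathcal Q$ and the tuning sequences.

### 4.1 A fixed number of unknowns

**Theorem 4.1.** *Let $d\ge7$, $n=\lfloor(d-1)/2\rfloor$ and $0<\gamma<\gamma_0$. There are $R\ge1$ and $c>0$ such that the following holds for all large $N$ and all $q\ge5n+4$. Some $R$-bounded system with $m=1$, $p=n+1$, $d$ unknowns and at most $q$ known restrictions satisfies*
$$L_N(a)>\gamma\quad\text{whenever}\quad |a|\le\tfrac12\min\{1,c\,q^n\epsilon_N\}.$$

The next theorem shows that this cannot be improved.

**Theorem 4.2.** *Fix $p,m,R$ and $\gamma>0$. There is $C$ such that, for all large $N$, every $R$-bounded system with these $p,m$ and any $d,q$ satisfies*
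$$V_N(\gamma)\le C\epsilon_N\min\{d^p\,q^{\lfloor(d-1)/2\rfloor},\ q^p\varphi^q\}.$$

For $d\geq7$, the critical number of known restrictions thus has order $\epsilon_N^{-1/n}$. For power it is $N^{1/6}$ with seven unknowns and $N^{1/20}$ with twenty-one.

**Remark 4.3.** Under Gaussian sampling, the systems of Theorem 4.1 satisfy every hypothesis of GM's Theorem 4.19 except the bound on $\Lambda$. In particular, their variance condition holds because $K$ has interior points and the intercept errors are independent of the others. When $cq^n\epsilon_N\ge1$, the test is invalid over every nonempty subset of $\mathcal A$. So for these systems, any condition on $A$ that replaces the bound on $\Lambda$ must exclude all of $\mathcal A$.

### 4.2 A growing number of unknowns

GM note that their framework can accommodate growing $d$, provided the number of estimated entries stays bounded. Far fewer known restrictions then suffice.

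**Theorem 4.4.** *Let $0<\gamma<\gamma_0$.*

1. *There are $R,C$ such that, for all large $N$, some $R$-bounded system with $m=1$, $p=4$ and*
$$q\le4\log_2(1/\epsilon_N)+C\le2\log_2N+C$$
*has $L_N(a)>\gamma$ for every $a\in\mathcal A$.*
2. *For fixed $p,m,R$, we have $V_N(\gamma)\to0$ uniformly over $R$-bounded systems with $q\le1.44\log_2(1/\epsilon_N)$.*

More estimated entries make both failures nearly total.

**Theorem 4.5.** *Let $\gamma,D>0$. There are $p,m,R$ and a sequence of $R$-bounded systems with $q=O(\log N)$, not depending on the tuning sequences, such that for all large $N$ and every $a\in\mathcal A$:*

1. *at some $(a,b)\in\Theta_0$, the GM test rejects with probability at least $1-\gamma$ under Gaussian sampling;*
2. *for some $b$, $\rho_N(a,b)\ge D$ and $\beta_N(a,b)\le\alpha+\gamma$.*

*For any $\varepsilon>0$, the same conclusions hold with $d$ fixed and $q\le N^\varepsilon$, where $d,p,R$ may also depend on $\varepsilon$.*

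**Remark 4.6.** Part 2 is proved by a total variation bound against null points within $O(N^{-1/2})$ of $(a,b)$. It therefore also applies to tests of uniform asymptotic level $\alpha$, even if validity is required only near the given matrix. The dimensions grow with $D$, so the result is compatible with the root-$N$ power obtained by Budanova and Mbakop (2026).

### 4.3 The pattern of estimated entries

Among the columns of the $p\times d$ matrix $A$ that contain an estimated entry, let $k$ be the largest number of known entries. Fully estimated rows give $k=0$. The system of Theorem 4.4 has $k=3$.

**Theorem 4.7.** *Fix $p,m,R$, $\gamma>0$ and $k\in\{0,1\}$. For all large $N$, every $R$-bounded system with these $p,m,k$ satisfies $V_N(\gamma)\le C\epsilon_N^{1-k/2}$, with $C$ independent of $d$ and $q$. If $\gamma<\gamma_0$ and $R$ is large, this order is attained with $m=1$ and $p=k+1$.*

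**Remark 4.8.** This covers systems that a bound on $\Lambda$ cannot reach. Let $K$ be a regular $q$-gon and let $A=a^\top$ be one fully estimated row. Every $a\neq0$ makes an angle in $(0,2\pi/q]$ with some known row. Hence $\Lambda$, the largest inverse squared singular value of a basis of rows, is at least $(q/(2\pi\|a\|))^2$. It diverges with $q$ at every nonzero matrix, yet $V_N(\gamma)=O(\epsilon_N)$.

## 5 Conclusion

Once a single coefficient is estimated, known restrictions can spread an isolated irregularity over a whole interval of coefficient values. In the worst case this takes order $\epsilon_N^{-1/\lfloor(d-1)/2\rfloor}$ restrictions for fixed $d\ge7$, and order $\log(1/\epsilon_N)$ for unrestricted $d$.

The unfavorable intercept depends on the matrix and on $N$, so we do not claim that failure occurs at most pairs $(A,b)$. We have not determined the best constant in Theorem 4.4, or the exact orders when $d\le6$ or $k=2$.

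## Appendix A. Proofs of the theorems

The proofs combine the results of Appendices B and C, where ladders and $h$-covered vectors are defined.

**Proof of Theorem 4.2.** Apply Propositions B.2 and B.3. ∎

The lower bounds share a first step. Fix $n,B$ and $\gamma<\gamma_0$, and take $r=s=1$ in Proposition C.3. For size, choose $X$ large. For power, choose $\omega$ nearly attaining $\gamma_0$, then $\xi$ small and $X$ large. In both cases we obtain $X$ and $c_1>0$ such that, for large $N$ and every ladder with $n$ inputs and bound $B$,
$$L_N(a)>\gamma\ \text{ whenever } a \text{ is } h\text{-covered},\qquad h=c_1\epsilon_N. \tag{A.1}$$
For a ladder of type $(w,M)$,
$$2^{1-M}w\le h\le w/4\quad\Longrightarrow\quad\text{every }t\in[-w/2,w/2]\text{ is }h\text{-covered}. \tag{A.2}$$
Indeed, $[t-2h,t-h]$ lies in $[-w,w]$ and is at least as long as the spacing between slopes.

**Proof of Theorem 4.1.** Let $J\ge1$ be the largest integer with $n(2^J+3)+4\le q$. Then $2^{nJ}\ge c_2q^n$ for some $c_2=c_2(n)>0$. Use Lemma C.1 with $w=\min\{1,2^{nJ-1}h\}$. If $d$ is even, add an unused unknown restricted to $[-1,1]$. Since $nJ\ge3$, (A.2) applies once $h\le1/4$, and (A.1) finishes the proof. ∎

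**Proof of Theorem 4.4.** For part 1, use Lemma C.2 with the least $J$ such that $2^{1-3J}\le h$, together with (A.1) and (A.2). Part 2 follows from Theorem 4.2, because $1.44\log_2\varphi<1$. ∎

**Proof of Theorem 4.5.** Choose $r$ with $2^{-r}<\gamma$ and $s$ with $e^{648D^4/s}-1\le4\gamma^2$. Put $\omega=4D/\sqrt s$ and $\xi=\omega/2$. Take a ladder of type $(1,M)$, with $M$ the least available value such that $2^{1-M}\le\xi/(2\sqrt N)$. Lemma C.2 provides one with $O(\log N)$ inequalities. Lemma C.1 provides one in fixed dimension with $O(N^{1/(2n)})$ inequalities, for any $n\ge3$.

For large $N$, (A.2) applies to both values of $h$ in Proposition C.3. Choose $X\ge C_0$ with $\Phi(C_0/X)^r<\gamma$. The two parts of that proposition give the two claims. ∎

**Proof of Theorem 4.7.** Propositions B.2 and B.4 give the upper bound.

For $k=0$, the ladder $[-1,1]$ with no inputs and $y=0$ has slope $0$. So (A.1) applies to every $a\in[h,2h]$.

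For $k=1$, take the least $M$ with $2\cdot4^{-M}\le h$, and put $w=2^{-M}\ge\sqrt{h/8}$. List the odd multiples of $w2^{-M}$ in $[-w,w]$ in increasing order as $\tau_1,\dots,\tau_{2^M}$, and put $z_l=2l\,2^{-M}$. Then $(z_l-z_{l'})^2/2\ge|\tau_l-\tau_{l'}|$. One block of the construction (C.1) with these values is a ladder of type $(w,M)$ with one input. Apply (A.1) and (A.2). ∎

## Appendix B. Supporting propositions

Throughout this appendix, $p,m,R$ are fixed and systems are $R$-bounded.

**Definition B.1.** A vector $a\in\mathcal A$ is *$(\epsilon,\delta)$-degenerate* if there are $b\in\mathbb R^p$, $\lambda\ge0$ with $\mathbf 1^\top\lambda=1$, points $\eta,\eta'\in K$ and $(i,j)\in\mathcal E$ such that
$$A\eta\ge b,\quad A\eta'\ge b,\quad \psi(\lambda)\ge-\epsilon,\quad \lambda_i\ge\delta,\quad|\eta_j-\eta_j'|\ge\delta .$$
Here $A$ and $\psi$ are evaluated at $(a,b)$. We call these data a *witness*. The degenerate set is semialgebraic, hence measurable.

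**Proposition B.2.** *For each $\gamma>0$ there is $H>1$ such that, for all $N\ge H$ and all systems, $L_N(a)\le\gamma$ unless $a$ is $(H\epsilon_N,1/H)$-degenerate.*

**Proof.** Otherwise there is a sequence with $H\to\infty$ and $N\ge H$ of systems and nondegenerate $a$ with $L_N(a)>\gamma$. Choose $Q$, or $b$, at which the distortion, or shortfall, exceeds $\gamma$. Limits are taken along this sequence.

Suppose $\eta,\eta'\in K$ satisfy $A\eta,A\eta'\ge b-O(\epsilon_N)\mathbf 1$. Suppose also that $\lambda\ge0$ has norm bounded away from $0$ and $\infty$, and that $\psi(\lambda)\ge-O(\epsilon_N)$. Applying nondegeneracy with the lowered intercept gives, uniformly,
$$\max_{(i,j)\in\mathcal E}\lambda_i|\eta_j-\eta_j'|=O(1/H). \tag{B.1}$$

*Step 1: size.* Let $\eta^*$ solve (1.1), and put $Z=\sqrt N(\hat\mu-\mu)$. We have $\psi\le0$ on $\mathbb R^p_+$, and $\hat\psi-\psi=O_p(N^{-1/2})$ uniformly on bounded sets. Hence $\hat T=O_p(N^{-1/2})$. Choose $\omega_N\to\infty$ with $\omega_N=o(\min\{\kappa_{2N},\kappa_{3N}\})$, and set
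$$\Gamma=\{\lambda\ge0:\ \mathbf 1^\top\Omega\lambda=1,\ \psi(\lambda)\ge-\omega_N/\sqrt N\}.$$
With probability tending to one, the following hold.

- If $\hat T>0$, each maximizer is a multiple $1+o_p(1)$ of a point of $\Gamma$.
- By (3.1), $\hat\Delta$ contains $0$ and $\lambda/(\mathbf 1^\top\hat\Omega\lambda)$ for every $\lambda\in\Gamma$.
- By (3.2), $A\hat\eta\ge b-C\epsilon_N\mathbf 1$.

If $\Gamma$ is empty along a subsequence, then $\hat T=0\le\hat c$ with probability tending to one, a contradiction. Otherwise, these facts and (B.1) give
$$\sqrt N\hat T\le\max_{\lambda\in\Gamma\cup\{0\}}\lambda^\top(Z_b-Z_A\eta^*)+o_p(1),$$
$$v^*\ge\max_{\lambda\in\Gamma\cup\{0\}}\lambda^\top(\zeta_b^*-\zeta_A^*\eta^*)-o_p(1)\|\zeta^*\|.$$

Pass to a subsequence along which $\Gamma$ converges in Hausdorff distance to some $\Gamma_\infty\not\ni0$, and along which $\Sigma$ and the map $Z\mapsto Z_b-Z_A\eta^*$ converge. The limiting map is onto. Both maxima therefore converge in law, the second conditionally, to $Y=\max_{\lambda\in\Gamma_\infty\cup\{0\}}\lambda^\top U$, where $U$ is a nondegenerate centered Gaussian vector.

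We have $\Pr(Y>0)\ge1/2>\alpha$. Also, $Y$ has no positive atom, because a positive level set of a positively homogeneous function meets each ray at most once. So its $(1-\alpha)$-quantile $y_\alpha$ satisfies $\Pr(Y\ge y_\alpha)=\alpha$. Since $\hat c\ge y_\alpha-o_p(1)$, the limiting rejection probability is at most $\alpha$, a contradiction.

*Step 2: power.* Put $\mathcal C_N=\sqrt N(\Theta_0-\mu)$ and $Z=\sqrt N(\hat\mu-\mu)$. If $\rho_N\to\infty$ along a subsequence, the test that rejects when $\|Z\|\le\rho_N-c_\alpha$ is valid and has power tending to one. We may therefore assume that $\mathcal C_N$ converges in the Kuratowski sense to a nonempty closed set $\mathcal C$, and that $\rho_N\to\rho=\operatorname{dist}(0,\mathcal C)$. Since $\beta_N\ge\alpha$, we must have $\rho>0$.

We claim that $\mathcal C$ is convex. Let $\mu',\mu''\in\Theta_0$ lie within $O(N^{-1/2})$ of $\mu$, with solutions $\eta',\eta''$ and midpoint $\bar\mu$. Put
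$$t=\min_{\eta\in K}\max_i(\bar b-\bar A\eta)_i=\max_{\lambda\ge0,\,\mathbf 1^\top\lambda=1}\ \min_{\eta\in K}\lambda^\top(\bar b-\bar A\eta).$$
If $t>0$, a maximizing $\lambda$ has $\psi(\lambda)\ge-O(N^{-1/2})$. Evaluating at $(\eta'+\eta'')/2$ and using (B.1),
$$t\le\tfrac14\lambda^\top(A'-A'')(\eta'-\eta'')=o(N^{-1/2}).$$
As $(\bar a,\bar b-(t)_+\mathbf 1)\in\Theta_0$, the set $\mathcal C$ is closed under midpoints. This proves the claim.

Thus $e^\top v\ge\rho$ for all $v\in\mathcal C$ and some unit vector $e$. Fix $\xi>0$ and reject when
$$e^\top Z\le\rho-\xi-c_\alpha\quad\text{and}\quad\|Z\|\le1/\xi .$$
At points $v\in\mathcal C_N$ with $\|v\|\ge1/\xi+c_\alpha$, the second condition has probability at most $\alpha$. All other points of $\mathcal C_N$ eventually satisfy $e^\top v\ge\rho-\xi$, so there the first condition has probability at most $\alpha$. The test is therefore eventually valid. Its power tends to $\Phi(\rho-c_\alpha)$ as $\xi\downarrow0$, a contradiction. ∎

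**Proposition B.3.** *For $\delta\in(0,1)$, the $(\epsilon,\delta)$-degenerate set has volume at most $C\epsilon\min\{d^pq^{\lfloor(d-1)/2\rfloor},q^p\varphi^q\}$, where $C=C(p,m,R,\delta)$.*

**Proof.** By a union bound and Fubini's theorem, fix $(i,j)$ and all entries of $a$ except $t=A_{ij}$. Let $A^0$ be $A$ with this entry set to zero, and let $I=\{\eta_j:\eta\in K\}$. We may assume that $I$ has positive length. On $I\times\mathbb R^p$ define the convex polyhedral function
$$f(x,b)=\min\{\ell(b-A^0\eta):\eta\in K,\ \eta_j=x\},\qquad \ell(v)=v_i+\delta^{-1}\sum_{i'\ne i}(v_{i'})_+ .$$
It does not depend on $t$.

*Step 1: a degenerate $t$ is close to a slope of $f$.* Take a witness. We have $\ell(b-A\tilde\eta)=\ell(b-A^0\tilde\eta)-t\tilde\eta_j$ for every $\tilde\eta$, and $\ell(v)\ge\lambda^\top v/\lambda_i$ for every $v$. Hence
$$-\epsilon/\delta\le f(x,b)-tx\le0\quad\text{for }x\text{ between }\eta_j\text{ and }\eta_j',$$
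where the upper bound uses the segment from $\eta$ to $\eta'$. In the middle third of this interval, every subgradient of $f(\cdot,b)$ is therefore within $3\epsilon/\delta^2$ of $t$.

Call the maximal full-dimensional sets on which $f$ is affine its *cells*. Choose at most $C$ points of $I$ that meet every subinterval of length $\delta/3$ and avoid the endpoints of the cells' projections on the $x$-axis. Every degenerate $t$ is within $3\epsilon/\delta^2$ of the $x$-slope of a cell meeting $\{x=x_0\}$, for one of the chosen points $x_0$. It remains to count these cells.

*Step 2: from cells to faces.* By the choice of $x_0$, each such cell has an interior point on $\{x=x_0\}$. At an interior point the supporting affine function of $f$ is unique. So distinct cells give distinct affine pieces of $f(x_0,\cdot)$, and hence distinct facets of
$$\operatorname{epi}f(x_0,\cdot)=(A^0K_0\times\{0\})+\operatorname{epi}\ell,\qquad K_0=K\cap\{\eta_j=x_0\}.$$
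Each facet is the sum of a face of the first summand and one of the at most $C$ faces of the second. Each $l$-dimensional face of $A^0K_0\subset\mathbb R^p$ has the same affine hull as the image of some $l$-dimensional face of $K_0$. To see this, take a vertex of the fiber over a generic point of the face. The number of cells is thus at most $C$ times the number of faces of $K_0$ of dimension at most $p$.

*Step 3: counting faces.* The polytope $K_0$ has dimension $d'\le\min\{d-1,q\}$ and at most $q$ facets. The case $d'=0$ is trivial. Otherwise, McMullen's (1970) upper bound theorem bounds its number of $l$-faces by that of the dual cyclic $d'$-polytope with $q$ facets. That polytope is simple and has
$$U_0=\binom{q-\lceil d'/2\rceil}{\lfloor d'/2\rfloor}+\binom{q-\lfloor d'/2\rfloor-1}{\lceil d'/2\rceil-1}$$
vertices, so it has at most $\binom{d'}{l}U_0$ faces of dimension $l$. Each term of $U_0$ is at most $\binom{q-l'}{l'}$ for some $l'\le\lfloor d'/2\rfloor$. The sum of these binomial coefficients over all $l'$ is a Fibonacci number bounded by $\varphi^q$. Hence $U_0\le2\min\{q^{\lfloor(d-1)/2\rfloor},\varphi^q\}$, and the bound follows. ∎

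The next proof adapts the cap-covering method of Ewald et al. (1970); see also Bárány and Larman (1988).

**Proposition B.4.** *For $\epsilon,\delta\in(0,1)$, the $(\epsilon,\delta)$-degenerate set has volume at most $C\epsilon^{1-k/2}$, where $C=C(p,m,R,\delta)$.*

**Proof.** We may assume that $t=\sqrt p\,\epsilon\le1/2$. Fix $(i,j)$ and the estimated entries outside column $j$. Write $A\eta=A^0\eta+\eta_ja^j$, where $a^j$ ranges in a coordinate subspace $E\subset\mathbb R^p$ of codimension $k'\le k$. In a witness we may assume $\|b\|_\infty\le R^2$, since smaller entries of $b$ can be raised to $-R^2$.

Between $\eta_j$ and $\eta_j'$ lie two consecutive points $x_0<x_1$ of $(\delta/2)\mathbb Z$. There are boundedly many such pairs, so fix one. For $l=0,1$, define the compact convex set
$$K_l=\{w:\ \|w\|_\infty\le2R^2,\ w\le A^0\tilde\eta\text{ for some }\tilde\eta\in K\text{ with }\tilde\eta_j=x_l\}.$$
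Put $w_l=b-x_la^j$ and $e=\lambda/\|\lambda\|$. Then $w_l\in K_l$ maximizes $e^\top w$ over $K_l$ to within $t$. Moreover, $e_i\ge\delta$ and $w_0-w_1=\delta a^j/2$.

Let $\mathcal K=K_0+K_1+\mathbb B$, where $\mathbb B$ is the unit ball. Associate with the witness the point $y=w_0+w_1+(1-t)e$ and the symmetric convex set $\mathcal M=(\mathcal K-y)\cap(y-\mathcal K)$. This set contains $t\mathbb B$ and the disc of radius $\sqrt t$ in $e^\perp$. Also, $y+\mathcal M\subset\mathcal K$ lies within $6t$ of $\partial\mathcal K$. Choose a maximal family of witnesses for which the sets $y+\mathcal M/3$ are disjoint. The family is finite, and $\sum\operatorname{vol}\mathcal M\le Ct$ because $\mathcal K$ has bounded surface area.

Any witness, marked by primes, satisfies $y+v/3=y'+v'/3$ for some member of the family, with $v\in\mathcal M$ and $v'\in\mathcal M'$. The midpoint of $y-v$ and $y'+v'$ is $2y-y'$, so $y-y'\in\mathcal K-y$. For $u=w_l'-w_l$, both $y+u$ and $y'-u$ lie in $\mathcal K$. Therefore $\pm u\in2(\mathcal K-y)$, that is, $u\in2\mathcal M$. It follows that the vectors $\delta a^j/2$ are covered by one translate of $4\mathcal M\cap E$ for each member of the family.

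Since $e_i\ge\delta$, the projection of $\mathcal M$ on $E^\perp$ contains a ball of radius $\delta\sqrt t$. By convexity, the fiber over each point of the concentric ball of half that radius contains a translate of $(\mathcal M\cap E)/2$. Hence $\operatorname{vol}_E(\mathcal M\cap E)\le Ct^{-k'/2}\operatorname{vol}\mathcal M$. Summing over the family proves the bound. ∎

## Appendix C. Auxiliary constructions

A *ladder* with $n$ inputs and bound $B\ge1$ is a polytope
$$P\subset\{(x,z,u):\ |x|\le1,\ z\in\mathbb R^n,\ \|(z,u)\|_1\le B\}$$
together with a linear form $y=y(z,u)$ whose coefficients lie in $[-B,B]$.

A number $\tau$ is a *slope* if, for some $\nu\in[0,B]^n$, the function $\tau x-y+\nu^\top z$ is maximized over $P$ at two points that have $x=1$ and $x=-1$ and the same $z$. The ladder has *type* $(w,M)$ if every odd multiple of $w2^{-M}$ in $[-w,w]$ is a slope. These are exactly the numbers $w\sum_{l=1}^M\pm2^{-l}$.

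A number $t$ is *$h$-covered* if $[t-2h,t-h]$ contains a slope. A vector is $h$-covered if all its coordinates are. Put $\theta=3/8$.

**Lemma C.1.** *For $n\ge3$, $J\ge1$ and $0<w\le1$, there is a ladder of type $(w,nJ)$ with $n$ inputs, bound $38n$, $2n+1$ variables and $n(2^J+3)+2$ inequalities.*

**Proof.** For $\sigma\in\{\pm1\}^J$ and $1\le i\le n$, put
$$\tau_{i\sigma}=w\sum_{j=1}^J\sigma_j2^{-n(j-1)-i},\qquad z_\sigma=4+2\sum_{j=1}^J\sigma_j\theta^{j-1}\in[0.8,7.2].$$
Let $y=\sum_iu_i$, and define $P$ by
$$|x|\le1,\quad0\le z_i\le8,\quad \tau_{i\sigma}x+z_\sigma z_i-z_\sigma^2/2\le u_i\le30\quad\text{for all }i,\sigma. \tag{C.1}$$
If $\sigma$ and $\sigma'$ first differ at $j$, then $|z_\sigma-z_{\sigma'}|\ge\frac85\theta^{j-1}$. Since $\theta^2\ge1/8$ and $n\ge3$,
$$\tfrac12(z_\sigma-z_{\sigma'})^2\ge\tfrac{32}{25}\,8^{1-j}\ge\tfrac87\,8^{1-j}\ge|\tau_{i\sigma}-\tau_{i\sigma'}|.$$
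Thus $z_i=z_\sigma$, $u_i=\tau_{i\sigma}x+z_\sigma^2/2$ is feasible for every $|x|\le1$. It maximizes $\tau_{i\sigma}x-u_i+z_\sigma z_i$, because restriction $(i,\sigma)$ is tight there. Choosing one sign vector $\sigma^i$ for each $i$ and adding shows that $\sum_i\tau_{i\sigma^i}$ is a slope, with $\nu_i=z_{\sigma^i}$. ∎

**Lemma C.2.** *For $J\ge1$, there is a ladder of type $(1,3J)$ with three inputs, bound $32$ and $12J+3$ inequalities.*

**Proof.** Fix $c\in(0,1/4]$. For a scalar $z$, write $v_1=z$ and $v_{j+1}=u_j-\theta^j$, and impose the $4J$ inequalities
$$u_j\ge|v_j|,\qquad u_j'\ge|v_j+c\theta^jx|,\qquad j=1,\dots,J. \tag{C.2}$$
Let $f(x,z)$ be the minimum of $\sum_j3^{-j}(u_j+u_j')$ subject to (C.2). It is convex.

We first show that equality in (C.2) is optimal. Suppose the optimal cost of the stages after $j$ is $3^{-j}$-Lipschitz in $v_{j+1}$, as it is for $j=J$. Then the cost is nondecreasing in $u_j$ and $u_j'$, so equality is optimal at stage $j$. The cost from stage $j$ onward is then $3^{1-j}$-Lipschitz in $v_j$. Backward induction proves the claim, and shows that $f$ is $1$-Lipschitz in $z$.

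Given $\sigma\in\{\pm1\}^J$, put $v_{J+1}=0$, $v_j=\sigma_j(\theta^j+v_{j+1})$ and $z_\sigma=v_1$. By induction, $\frac25\theta^j\le\sigma_jv_j\le\frac85\theta^j$. These are therefore the values produced by equality in (C.2) at $z=z_\sigma$. As $c<2/5$,
$$f(x,z_\sigma)=f(0,z_\sigma)+cx\sum_j\sigma_j8^{-j}\qquad(|x|\le1).$$
Any affine function supporting $f$ at $(0,z_\sigma)$ agrees with $f$ on this segment, and its $z$-slope lies in $[-1,1]$.

Take three copies sharing $x$, with $c=2^{-i-1}$ in copy $i$. Add the restrictions $|x|\le1$ and $\sum_{i,j}(u_{ij}+u_{ij}')\le7$. The points just constructed satisfy the latter, since $3(\frac{16}5+\frac14)\frac35<7$. As $|z_i|\le u_{i1}$, the bound $32$ holds. Let
$$y=16\sum_{i=1}^3\Big[z_i+\sum_j3^{-j}(u_{ij}+u_{ij}')\Big].$$
Adding the three supporting functions shows that every number
$$16\sum_{i,j}2^{-i-1}8^{-j}\sigma_{ij}=\sum_{i,j}\sigma_{ij}2^{-3(j-1)-i}$$
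is a slope, with $\nu\in[0,32]^3$. ∎

Given a ladder, $X\ge1$ and $s\ge1$, form a *block* with unknowns $(x_l,z_l,u_l)_{l\le s}$, known restrictions $(x_l/X,z_l,u_l)\in P$, and estimated rows
$$\sum_{l=1}^s\big[a_lx_l-X\,y(z_l,u_l)\big]\ge b_0,\qquad Xz_l\ge b_l\quad(l\le s),$$
where $b_l\in\mathbb R^n$. Consider the system made of $r$ such blocks with separate unknowns and parameters. It has $m=rs$ and $p=r(1+sn)$, and it is $R$-bounded with $R=2rsXB$.

**Proposition C.3.** *There is $C_0=C_0(n,B,r,s,\alpha)\ge1$ with the following properties.*

1. *If $a$ is $h$-covered with $h=\kappa_{3N}/(4sX\sqrt N)$, then at some null $Q_{(a,b)}$ the GM test rejects with probability at least $1-\Phi(C_0/X)^r-o(1)$. The remainder is uniform over $a$ and the ladder.*
2. *Let $0<\xi<\omega$. If $a$ is $h$-covered with $h=\xi/(2\sqrt N)$, then for some $b$,*
$$\rho_N(a,b)\ge\frac{s(\omega-\xi)}{\sqrt s+C_0/X},\qquad \beta_N(a,b)\le\min\Big\{\alpha e^{s(\omega+\xi)^2/2},\ \alpha+\tfrac12\big(e^{s(\omega+\xi)^4/2}-1\big)^{1/2}\Big\}.$$

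**Proof.** Work first in one block. Choose slopes $\tau_l\in[a_l-2h,a_l-h]$ with associated vectors $\nu_l$. Put $\lambda=(1,\nu_1,\dots,\nu_s)$, so that $\|\lambda\|_1\le1+snB$. For $x\in[-X,X]^s$, let $\eta(x)\in K$ be the point with these $x$-coordinates on the product of the maximizing segments.

Along each segment, $z_l$ and $\tau_lx_l-Xy$ are constant. So $b^0=A(\tau)\eta(x)$ does not depend on $x$. With $e_0$ the first coordinate vector, every $a'$ satisfies
$$A(a')\eta(x)=b^0+\big((a'-\tau)^\top x\big)e_0,\qquad\max_{\eta\in K}\lambda^\top A(a')\eta=\lambda^\top b^0+X\|a'-\tau\|_1. \tag{C.3}$$

*Part 1.* In every block take $b=b^0+X\|a-\tau\|_1e_0$. The null holds, with solution $\eta(X\mathbf 1)$. The statements below hold with probability tending to one.

We have $I/2\le\hat\Omega\le2I$. Also, $\hat A\eta(0)=b^0$ and $X\|a-\tau\|_1\le\kappa_{3N}/(2\sqrt N)$. So the point equal to $\eta(0)$ in each block is feasible in (3.2), and $\|\hat\eta\|\le rsB$. Hence $v^*\le2(1+rsB)\|\zeta^*\|$, and $\hat c\le C_1$ for a constant $C_1$ that does not depend on $X$.

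Since $\sqrt Nh\to\infty$, we also have $\hat a\ge\tau$. Extend $\lambda$ by zeros outside its block. By (C.3),
$$\sqrt N\hat\psi(\lambda)=\lambda^\top Z_b-X\mathbf 1^\top Z_a,$$
where $(Z_a,Z_b)$ are that block's standardized errors. The test rejects if this quantity exceeds $2C_1(1+snB)$ in some block. The $r$ right-hand sides are independent centered normal variables with standard deviation at least $X$. This proves part 1.

*Part 2.* Take $b=b^0+Xs\omega e_0/\sqrt N$ in the first block and $b=b^0$ in the others. Note that $|a_l-\tau_l|\le\xi/\sqrt N$. If $(a',b')\in\Theta_0$ lies at distance $\rho/\sqrt N$ from $(a,b)$, then (C.3) for the first block gives
$$Xs\omega-\|\lambda\|\rho\le X(s\xi+\sqrt s\,\rho).$$
This is the bound on $\rho_N$.

For the power we use the standard random-sign mixture (Ingster and Suslina, 2003). For $\sigma\in\{\pm1\}^s$, shift the first block's coefficients by $\omega'\sigma/\sqrt N$, where $\omega'=\omega+\xi$. By (C.3) the result lies in $\Theta_0$, with solution $\eta(X\sigma)$ in that block and $\eta(0)$ elsewhere. The uniform mixture of these null laws has likelihood ratio
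$$\prod_{l\le s}e^{-\omega'^2/2}\cosh(\omega'Z_{a,l})$$
with respect to sampling from $Q_{(a,b)}$. This ratio is at least $e^{-s\omega'^2/2}$, which gives the first bound on $\beta_N$. Its variance is $\cosh(\omega'^2)^s-1\le e^{s\omega'^4/2}-1$. The total variation distance is at most half the square root of this variance, which gives the second bound. ∎
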